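# Exact Split Points for Parallel Decision Trees: Polylogarithmic Communication per Machine on Sampled, Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-parallel decision tree learners exchange histograms. A coarse histogram can give the wrong split point, and a lossless one can be as large as the training set. We show that this trade-off can be avoided when the training rows are sampled (i.i.d., subsampled at a fixed rate, or bootstrapped) and are partitioned at random among the machines. Consider $N$ rows of $b$-bit numbers, $M$ machines, and any convex splitting criterion based on a fixed number of statistics. Our algorithm, *Parallel Beam Decision Tree (PB-Tree)*, finds the **exact** best split point of an attribute with probability $1-\delta$, using $M\cdot\mathrm{poly}(b,\log(N/\delta))$ bits. The underlying distribution or table is arbitrary. Consequently, bounded-depth trees, random forests and stochastic gradient boosting can be reproduced split for split with communication polylogarithmic in $N$ per machine, attribute and node. For variance gain with $b=\lceil\log_2N\rceil$, we determine the complexity up to logarithmic factors. It is $M$ in the setting above, $\sqrt{MN}$ if the partition is adversarial, and $N$ if the sampling is removed. The logarithmic factors are large, so the results concern communication complexity rather than practical speed.

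## 1 Introduction

Decision trees [Breiman et al. 1984], random forests [Breiman 2001] and stochastic gradient boosting [Friedman 2002] all repeat one operation: find the attribute and split point of largest gain at a node. When the data occupy many machines, one would like to obtain the same answer as the sequential algorithm while communicating very little. Earlier work falls into three groups.

*Attribute-parallel.* Each machine stores whole columns [Shafer et al. 1996; Guillame-Bert and Teytaud 2018]. The splits are exact, but announcing a split costs a bit for every row at the node.

*Data-parallel with histograms.* Each machine stores whole rows and sends histograms or quantile summaries [Ben-Haim and Tom-Tov 2010; Chen and Guestrin 2016]. Meng et al. [2016] identified two obstacles here: the number of attributes, and the bias caused by quantization. Their PV-Tree elects $2k$ attributes by voting and then collects full-grained histograms of these. However, a lossless histogram needs a bin for each distinct value, and there may be $N$ of them. Recent streaming results show the same trade-off. The exact algorithm of Pham et al. [2024] stores every distinct value, and for bounded labels an additive error $\varepsilon$ costs $\tilde\Theta(1/\varepsilon)$ space in one pass [Ta and Vu 2026].

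*Interval pruning.* CLOUDS [Alsabti et al. 1998], BOAT [Gehrke et al. 1999] and SPIES [Jin and Agrawal 2003] bound the gain on intervals of split points and examine only the intervals that survive. Their cost depends on how much survives. To our knowledge, no distribution-free bound sublinear in $N$ was known for the communication needed to find an exact split point.

This paper gives a polylogarithmic bound per machine for sampled, randomly partitioned data. PB-Tree keeps a short list of intervals, halves them repeatedly, and performs three steps after each halving.

1. *Exact summation.* The machines aggregate a few sums for each interval.
2. *Curve estimation.* One machine learns the partial sums inside each interval, to the accuracy of their sampling noise.
3. *Beam selection.* The intervals with the largest optimistic gain are kept.

The main difficulty is to show that a short list suffices. The population gain may be flat, or may have thousands of equal peaks, and we assume nothing that excludes this. We prove that sampling noise separates the candidates at every scale. The underlying fact is that a random walk with bounded-precision steps and arbitrary drift is unlikely to approach a convex boundary many times without crossing it.

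For variance gain we also prove lower bounds. They give the following picture for one attribute, with $b=\lceil\log_2N\rceil$ and small constant error probability.

| Training rows | Partition | Total bits for the exact split point |
|---|---|---|
| subsampled at rate $1/2$ | random | $\tilde\Theta(M)$ |
| subsampled at rate $1/2$ | adversarial | $\tilde\Theta(\sqrt{MN})$ |
| arbitrary, not sampled | random | $\tilde\Theta(N)$ |

Interaction is needed as well. Even in the first row, two machines limited to a constant number of rounds need $N^{\Omega(1)}$ bits to reach a sufficiently small constant error.

Several ideas are borrowed. Bounding a convex gain by its values at the corners of a region appears in BOAT. Odlyzko [1994] studied the search for the maximum of a simple random walk. Grill et al. [2018] approximated the maximum of a Brownian motion with polylogarithmically many queries by optimistic interval splitting. Those two analyses concern a known, scalar, driftless process, whereas ours is vector-valued with unknown drift and covariance. Our curve estimator uses the telescoping of multilevel Monte Carlo [Giles 2008].

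## 2 Decision Tree

A row consists of $d$ attributes with values in $\mathcal X=\{1,\dots,2^b\}$, together with a label. A tree node is described by a *statistic map* $v$, known to all machines. It sends a row to a vector in $\mathbb Z^q$ with entries at most $2^b$ in absolute value, and it sends rows outside the node to $0$. Fix an attribute, and let $x_i$ and $v_i$ be the attribute value and the statistic of training row $i$. Put
$$S(t)=\sum_{i:\,x_i\le t}v_i,\qquad T=S(2^b).$$

**Definition 2.1.** A *convex criterion* gives the split point $t$ the gain $\Phi(S(t);T)$, where $\Phi(\cdot\,;T):\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is convex. The *best split point* $t^*$ is the smallest maximizer of the gain over $\mathcal X$.

Up to normalization, the usual criteria have the form $\Phi(S;T)=\varphi(S)+\varphi(T-S)$. Here $\varphi(0)=0$, and $\varphi=+\infty$ outside its natural domain.

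- Variance gain has $v=(1,y)$ and $\varphi(n,s)=s^2/n$.
- Information gain and Gini gain have $v=e_y$, with $\varphi=\sum_cn_c\log(n_c/n)$ and $\varphi=\sum_cn_c^2/n$ respectively, where $n=\sum_c n_c$.
- Second-order boosting has $v=(h,g)$ with $h\ge0$, and $\varphi=g^2/(h+\lambda_0)$ with $\lambda_0>0$.

**Definition 2.2.** The training set is *sampled* if it arises in one of the following ways.

- **(S1)** It consists of $N$ independent rows from an arbitrary distribution.
- **(S2)** Each row of an arbitrary table of $N$ rows is retained independently with probability $p\in(0,1)$.
- **(S3)** It is a bootstrap sample of size $N$ from an arbitrary table of $N$ rows.

The partition is *random* if the $N$ rows are assigned to the machines independently of their contents and of the sampling. The assignment may be independent and uniform for each row, or a uniformly random division into equal shards. In (S3), all copies of a row stay on that row's machine.

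Throughout, $2\le M\le N$, and machine 1 is the coordinator. We count all bits sent point to point in either direction. Local computation is free. In (S1) and (S3) we set $p=1/2$, and in all cases
$$\kappa=\sqrt{p(1-p)},\qquad \ell=b+\log N.$$
Constants in $O(\cdot)$ depend only on $q$ and $p$.

## 3 PB-Tree

For a positive semidefinite matrix $A$, let $E(A)=\{A^{1/2}z:\|z\|_2\le1\}$. The support function of this ellipsoid is $\|u\|_A=(u^\top Au)^{1/2}$, so $A\preceq A'$ implies $E(A)\subseteq E(A')$. For an interval $I\subseteq\mathcal X$, define
$$A_I=\sum_{i:\,x_i\in I}v_iv_i^\top,\qquad P_I=\operatorname{conv}\Big\{\pm\tfrac\kappa2A_I^{1/2}e_c:\ 1\le c\le q\Big\}.$$
Note that $2P_I\subseteq\kappa E(A_I)$. The three steps are as follows.

*Exact Summation.* Every machine sends its contributions to $A_I$ and to $S(\min I-1)$. The coordinator sends $A_I$ back.

*Curve Estimation.* The coordinator obtains a function $\hat S$ with
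$$S(t)-\hat S(t)\in P_I\quad\text{for all }t\in I.\tag{1}$$
It starts from the rows of a few machines, often only its own. It then corrects this curve using more and more machines on coarser and coarser grids. Section 6.2 gives the details.

*Beam Selection.* The coordinator computes
$$U(I)=\max\{\Phi(\hat S(t)+y;T):\ t\in I,\ y\text{ a vertex of }P_I\}.$$
It keeps the $W$ intervals with the largest $U$, breaking ties to the left.

> **Algorithm 1: PB-Tree_FindSplitPoint** (one attribute, beam width $W$)
>
> 1. Aggregate $T$. Set the beam to $\{\mathcal X\}$.
> 2. Repeat $b$ times: replace each interval in the beam by its two halves, run Exact Summation and Curve Estimation on all of them in parallel, and apply Beam Selection.
> 3. The beam now consists of single points. Aggregate $S(t)$ exactly at each of them, and return the smallest one of maximal gain.

To split a node, run Algorithm 1 on every candidate attribute and compare the exact gains.

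## 4 Theoretical Analysis

The nodes of a tree depend on the data, so we state the guarantee for a whole family of nodes at once.

**Theorem 4.1.** *Suppose that the training set is sampled, the partition is random and the criterion is convex. Fix a finite family $\mathcal V$ of statistic maps and $\delta\in(0,1)$, and put $\Lambda=\ell+\log(d|\mathcal V|/\delta)$. There is a beam width $W=O(\ell^3\Lambda)$ for which the following holds with probability at least $1-\delta$. For every $v\in\mathcal V$ and every attribute, Algorithm 1 returns the best split point and its gain, using $O(b)$ rounds and $O(M\ell^{10}\Lambda^4)$ bits.*

The proof, given in the appendices, has two parts. The first uses only the sampling. An interval can outrank the one containing $t^*$ only if the walk $S$ nearly leaves a sublevel set of $\Phi$ there. Each such near miss carries a comparable risk of actually leaving the set, so near misses are few. The second part uses the random partition to show that (1) is cheap to achieve.

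**Corollary 4.2.** *Suppose that the partition is random and the criterion is convex. Consider sequential exact greedy training of $\tau$ trees of depth at most $D$, in one of these settings:*

- *a single tree on a sampled training set;*
- *a random forest with a fresh sample (S2) or (S3) for each tree;*
- *gradient boosting with a fresh sample (S2) for each tree, where the $b$-bit statistic of a row is computed from that row and the earlier trees.*

*With probability at least $1-\delta$, PB-Tree builds the same trees as the sequential algorithm run with the same random choices. It uses $O(dM\ell^{10}\Lambda^4)$ bits per node, where $\Lambda=O(D(b+\log d)+\log(N\tau/\delta))$.*

Four factors affect these bounds.

1. *Number of rows $N$.* The dependence is polylogarithmic. No margin between the best and second-best split point is needed, and ties are broken as in Definition 2.1.

2. *Number of machines $M$.* The bound per machine does not grow with $M$. Nor does it require each machine to hold many rows, so it remains valid at nodes that few rows reach.

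3. *Number of attributes $d$.* Theorem 4.1 holds for all nodes and attributes simultaneously, so Algorithm 1 can replace the histogram step of PV-Tree. For a single tree, this returns what PV-Tree would return with lossless histograms, at $O(kM\ell^{10}\Lambda^4)$ bits per node. Whether the vote retains the best attribute remains a separate question.

4. *Sampling.* Any fixed retention rate $p\in(0,1)$ suffices. Thus discarding one percent of the rows at random makes the bound hold for every table.

If the partition is adversarial, sampling alone still gives a saving.

**Theorem 4.3.** *Keep the hypotheses of Theorem 4.1, but let the partition be arbitrary. With a different Curve Estimation step, the same conclusion holds with $\sqrt{MN}\,\Lambda^{O(1)}$ bits.*

The lower bounds allow public coins and a shared blackboard whose contents determine the next speaker and the answer. A protocol has *error $\delta$* if it fails with probability at most $\delta$ on every table. Random partitions here assign the rows independently.

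**Theorem 4.4.** *Consider variance gain at the root, with one attribute, $b=\lceil\log_2N\rceil$ and $N$ sufficiently large. A protocol that finds the best split point with error $1/50$ needs*

- *(a) $\Omega(M)$ bits under (S2) with $p=1/2$ and a random partition;*
- *(b) $\Omega(\sqrt{MN}/\log N)$ bits under (S2) with $p=1/2$ and a worst-case partition;*
- *(c) $\Omega(N)$ bits with a random partition and no sampling.*

*Moreover:*

- *(d) For every $R$ there are $c,\delta>0$ such that, in setting (a) with $M=2$, every $R$-round protocol with error $\delta$ needs $\Omega(N^c)$ bits.*

Part (c) is matched, up to a logarithmic factor, by sending all the rows.

## 5 Conclusions

On sampled and randomly partitioned data, exact split points can be found with polylogarithmic communication per machine. For variance gain, the sampling, the random partition and more than a constant number of rounds are each necessary. We have not optimized the logarithmic factors and report no experiments. Finding the smallest sufficient beam width is the natural next step toward a practical implementation.

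## 6 Appendices

### 6.1 A sampled walk has few near misses

Fix a pool of at most $2N$ rows $(x_i,v_i)$. Let the weights $w_i$ be independent Bernoulli($p$) variables, and let $S(t)=\sum_{x_i\le t}w_iv_i$. For a set $G$ of pool rows, write $\bar A(G)=\sum_{i\in G}v_iv_i^\top$. For an interval $I$, the matrix $\bar A(I)$ is this sum over all pool rows in $I$, retained or not. Put
$$Q=\mathbb Z^q\cap[-2N2^b,\,2N2^b]^q,\qquad L=\big\lceil10\kappa^{-2}\big((q+1)\ln(|Q|+1)+b\big)\big\rceil=O(\ell).$$

The first lemma compares the probability of nearly leaving a convex set with the probability of leaving it.

**Lemma 6.1.** *Let $G_1,\dots,G_L$ be disjoint sets of pool rows with $\bar A(G_l)\succeq A\succeq0$ for every $l$. Let $X=\sum_l\sum_{i\in G_l}w_iv_i$. Then every convex set $K$ satisfies*
$$\Pr\big(X+\kappa E(A)\not\subseteq K\big)\le L\Pr(X\notin K)+2^{-b}.$$

**Proof.** Let $w'$ be an independent copy of $w$, and put $\Delta_l=\sum_{i\in G_l}(w_i'-w_i)v_i\in Q$. The $\Delta_l$ are independent, and each $X+\Delta_l$ has the same law as $X$.

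Fix $u\ne0$, and let $Y=\langle u,\Delta_l\rangle$ and $a=\|u\|_{\bar A(G_l)}\ge\|u\|_A$. The variable $Y$ is symmetric. Since $\kappa^2\le1/4$,
$$\mathbb EY^2=2\kappa^2a^2,\qquad \mathbb EY^4\le(12\kappa^4+2\kappa^2)a^4\le5\kappa^2a^4.$$
If $a>0$, the Paley–Zygmund inequality gives $\Pr(Y^2\ge\kappa^2a^2)\ge\kappa^2/5$. By symmetry,
$$\Pr(Y\ge\kappa\|u\|_A)\ge\kappa^2/10,$$
and this is trivially true if $a=0$. Hence all the $\Delta_l$ lie in the halfspace $H_u=\{y:\langle u,y\rangle<\kappa\|u\|_A\}$ with probability at most $e^{-\kappa^2L/10}$.

By Sauer's lemma, halfspaces cut out at most $(|Q|+1)^{q+1}$ subsets of $Q$. So, except with probability $2^{-b}$, no $H_u$ contains all the $\Delta_l$. Comparing support functions, this means that
$$\kappa E(A)\subseteq\operatorname{conv}\{\Delta_1,\dots,\Delta_L\}.$$
When this inclusion holds and every $X+\Delta_l$ lies in $K$, convexity gives $X+\kappa E(A)\subseteq K$. A union bound over $l$ finishes the proof. $\square$

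Now let $I_1<I_2<\cdots$ be a partition of $\mathcal X$ into intervals. We will find the sets $G_l$ for an interval among the intervals just before it. Say that a set of indices *covers* $k$ if it has $L$ disjoint, possibly empty, subsets $\mathcal G$, each satisfying $\sum_{j\in\mathcal G}\bar A(I_j)\succeq\bar A(I_k)$.

If $\{1,\dots,k-1\}$ covers $k$, take the largest $a\le k$ such that $\{a,\dots,k-1\}$ covers $k$. We call $\{a,\dots,k\}$ the *window* of $k$. Windows depend on the pool and not on $w$. Put
$$h=\big\lceil q+q^2\log_2(2qN4^b)\big\rceil=O(\ell).$$

**Lemma 6.2.** *At most $Lh$ indices have no window. The other indices can be colored with $Lh+1$ colors so that indices of the same color have disjoint windows.*

**Proof.** We first show that an increasing sequence of indices, none of which is covered by its predecessors in the sequence, has length at most $Lh$. The argument uses determinant doubling, as in Abbasi-Yadkori et al. [2011].

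Place the indices, in order, into $L$ bins. Put $k$ into a bin whose current matrix sum $B$ fails to satisfy $B\succeq\bar A(I_k)$. Such a bin exists because $k$ is not covered.

If the range of $\bar A(I_k)$ is not contained in that of $B$, the rank of $B$ increases. Otherwise $B^{-1/2}\bar A(I_k)B^{-1/2}$, taken on the range of $B$, has an eigenvalue above 1. In that case the product of the nonzero eigenvalues of $B$ more than doubles.

Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix. It is therefore an integer between $1$ and $(2qN4^b)^q$. So each bin receives at most $h$ indices, which proves the claim.

The claim applies directly to the indices without a window. Next fix $j$, and list the indices $k>j$ whose window contains $j$. By the maximality of $a$, such a $k$ is not covered by $\{j+1,\dots,k-1\}$, and hence not by its predecessors in the list. So $j$ lies in at most $Lh+1$ windows. Coloring the windows greedily in order of left endpoint uses at most that many colors. $\square$

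**Lemma 6.3.** *Fix convex sets $C_t\subseteq\mathbb R^q$ for $t\in\mathcal X$. Call $I_k$ a near miss if $S(t)+\kappa E(\bar A(I_k))\not\subseteq C_t$ for some $t\in I_k$. For $\delta'\in(0,1)$, put*
$$s=\big\lceil L\log_2\big(e(Lh+1)/\delta'\big)\big\rceil,\qquad W=Lh+(Lh+1)s.$$
*Then*
$$\Pr\big(S(t)\in C_t\text{ for all }t,\text{ and there are at least }W\text{ near misses}\big)\le\delta'.$$

**Proof.** Fix a color, and let $k$ have that color. Let $\mathsf N_k$ be the event that $I_k$ is a near miss. Let $\mathsf X_k$ be the event that $S(t)\notin C_t$ for some $t\in I_k$.

The window of $k$ supplies sets $G_1,\dots,G_L$ as in Lemma 6.1, with $A=\bar A(I_k)$. They all lie to the left of $I_k$. Condition on all weights outside these sets. Then $S(t)=X+r(t)$ for $t\in I_k$, with $r(t)$ fixed. For the convex set $K=\bigcap_{t\in I_k}(C_t-r(t))$, we have
$$\mathsf X_k=\{X\notin K\},\qquad \mathsf N_k=\{X+\kappa E(A)\not\subseteq K\}.$$
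Let $\mathcal F_k$ be generated by the weights to the left of the window. Lemma 6.1 and averaging give
$$\Pr(\mathsf N_k\mid\mathcal F_k)\le L\Pr(\mathsf X_k\mid\mathcal F_k)+2^{-b}.$$
Hence the variable $Z_k=(1-\mathbf 1_{\mathsf X_k})(1+\mathbf 1_{\mathsf N_k}/L)$ satisfies $\mathbb E[Z_k\mid\mathcal F_k]\le1+2^{-b}$.

Windows of one color are disjoint, so the earlier variables $Z_j$ of this color are $\mathcal F_k$-measurable. There are at most $2^b$ intervals. Thus $\mathbb E\prod_kZ_k\le e$, where the product is over the color.

If the walk never leaves the sets $C_t$ and this color has at least $s$ near misses, the product is at least $(1+1/L)^s\ge2^{s/L}$. By Markov's inequality, this has probability at most $\delta'/(Lh+1)$. Finally, by Lemma 6.2, any $W$ near misses include $s$ of one color. $\square$

### 6.2 Curve estimation

We begin with counting. Fix a set of at most $n$ distinct rows, chosen independently of the random partition. For an interval $J$, let $F(J)$ count those with attribute value in $J$. Let $F_m(J)$ be $M/m$ times the same count on machines $1,\dots,m$. Thus $F_M=F$. We write $F(t)$ for $F([1,t])$, and likewise for $F_m$.

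For $\lambda\ge\ell$, put $\theta_m=\lambda M/m$. By Bernstein's inequality, except with probability $2M4^be^{-\lambda/2}$,
$$|F_m(J)-F(J)|\le\sqrt{\theta_mF(J)}+\theta_m\quad\text{for all }m\text{ and }J.\tag{2}$$
For equal shards the counts are hypergeometric. Their moment generating functions are at most the binomial ones [Hoeffding 1963, Theorem 4], so the same bound holds. Below, a *word* is $O(\ell)$ bits.

**Lemma 6.4.** *If (2) holds, then for any $\eta>0$ the coordinator can learn $F(t)$ within $\eta$ for all $t$, using $O(1)$ rounds and $O(\lambda^2\ell^2Mn/\eta^2)$ words.*

**Proof.** If $\eta\ge n$, output zero. Otherwise put
$$\varepsilon=\frac{\eta}{10\lceil\log_2M\rceil}<n,\qquad m_0=\min\{M,\lceil\lambda M/\varepsilon\rceil\}.$$
The coordinator collects the attribute values of the counted rows on machines $1,\dots,m_0$. Call these the *pilot points*. If $m_0=M$, it now knows $F$.

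Suppose that $m_0<M$. Then $\theta_m\le\varepsilon$ for all $m\ge m_0$, and (2) gives
$$F(J)\le2F_{m_0}(J)+3\varepsilon,\qquad F_{m_0}(\mathcal X)\le3n.\tag{3}$$
Let $m_i=\min\{2^im_0,M\}$ for $i=1,\dots,r$, stopping when $m_r=M$. Put $g_i=\varepsilon^2/\theta_{m_i}\ge\varepsilon$.

Grid $i$ consists of every $\lceil g_im_0/M\rceil$-th pilot point in sorted order, so it has at most $3n/g_i$ points. The coordinator asks machines $1,\dots,m_i$ for their cumulative counts on grid $i$. All grids are handled in parallel.

For $t\in\mathcal X$, let $t_i$ be the largest point of grid $i$ not exceeding $t$, or $0$ if there is none. The estimate is
$$\hat F(t)=F_{m_0}(t)+\sum_{i=1}^r\big(F_{m_i}(t_i)-F_{m_{i-1}}(t_i)\big).$$
With $J_i=(t_i,t]$, telescoping gives
$$F(t)-\hat F(t)=\sum_{i=1}^r\big(F_{m_i}(J_i)-F_{m_{i-1}}(J_i)\big).$$
The interval $J_i$ contains no point of grid $i$, so $F_{m_0}(J_i)\le g_i$. By (3), $F(J_i)\le5g_i$. Since $\theta_{m_{i-1}}\le2\theta_{m_i}$, (2) shows that $F_{m_i}(J_i)$ and $F_{m_{i-1}}(J_i)$ are both within $(\sqrt{10}+1)\varepsilon\le5\varepsilon$ of $F(J_i)$. The total error is at most $10r\varepsilon\le\eta$.

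Grid $i$ costs $O(m_in/g_i)=O(\lambda Mn/\varepsilon^2)$ words. The pilot points cost nothing if $m_0=1$. If $m_0>1$, then $\varepsilon<\lambda M$ and $m_0\le2\lambda M/\varepsilon$, so they cost
$$O(m_0+nm_0/M)=O(\lambda^2Mn/\varepsilon^2)$$
words. This includes the case $m_0=M$. Summing, with $r=O(\lambda)$, gives the bound. $\square$

Next we pass from counts to real weights.

**Lemma 6.5.** *Give the $N$ rows numbers $z_i$, known to their machines, with $\sum_iz_i^2\le1$. Let $\alpha\in(0,1]$ satisfy $\log(1/\alpha)=O(\ell)$. There are $O(\ell)$ sets of rows, determined by $z$ and $\alpha$, with the following property. If (2) holds for each of them, the coordinator can learn $\sum_{x_i\le t}z_i$ within $\alpha$ for all $t$, using $O(1)$ rounds and $O(M\lambda^2\ell^6/\alpha^2)$ bits.*

**Proof.** Expand each $|z_i|$ in binary, keeping the digits of value $2^{-k}$ for $0\le k\le k_0=\lceil\log_2(2N/\alpha)\rceil$. Truncation changes every partial sum by at most $\alpha/2$.

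For each sign and each $k$, take the set of rows of that sign whose $k$-th digit is 1. It has at most $4^k$ elements. Apply Lemma 6.4 to it with
$$n=4^k,\qquad \eta_k=\frac{\alpha2^k}{4(k_0+1)}.$$
Combining the estimates with weights $\pm2^{-k}$ adds an error of at most $\alpha/2$. Each of the $O(\ell)$ calls costs $O(M\lambda^2\ell^4/\alpha^2)$ words. $\square$

We can now specify Curve Estimation for an interval $I$. For each training row in $I$, its machine computes $z_i=(A_I^{1/2})^+v_i$, where $+$ denotes the pseudoinverse. Other rows get $z_i=0$. For training rows in $I$ we have $v_i=A_I^{1/2}z_i$. Moreover $\sum_iz_iz_i^\top$ is an orthogonal projection, so each coordinate has sum of squares at most 1.

Apply Lemma 6.5 to each coordinate with $\alpha=\kappa/(2q)$, obtaining a vector $\hat z(t)$. Set
$$\hat S(t)=S(\min I-1)+A_I^{1/2}\hat z(t).$$
The $\ell_1$ error of $\hat z(t)$ is at most $\kappa/2$, which gives (1).

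In (S3), first merge the copies of each row by adding their vectors $z_i$. If all multiplicities are at most $\mu$, each sum of squares is now at most $\mu$. Divide the vectors by $\sqrt\mu$, use $\alpha=\kappa/(2q\sqrt\mu)$, and scale back.

### 6.3 Theorem 4.1 and Corollary 4.2: proofs

**Proof of Theorem 4.1.**

*Step 1: few intervals are competitive.* Fix $v$, an attribute, and one of the $b$ dyadic partitions of $\mathcal X$. Let $G^*=\Phi(S(t^*);T)$, and define the convex sets
$$C_t=\begin{cases}\{y:\Phi(y;T)<G^*\},&t<t^*,\\ \{y:\Phi(y;T)\le G^*\},&t\ge t^*.\end{cases}$$
By the definition of $t^*$, we have $S(t)\in C_t$ for all $t$. Call an interval $I$ *competitive* if $S(t)+\kappa E(A_I)\not\subseteq C_t$ for some $t\in I$.

Consider (S2), with the table as the pool. Since $A_I\preceq\bar A(I)$, a competitive interval is a near miss. The sets $C_t$ are random, but they are determined by the triple $(T,S(t^*),t^*)$, which has at most $|Q|^22^b$ possible values. Apply Lemma 6.3 to each value. It follows that there are $W$ or more competitive intervals with probability at most $|Q|^22^b\delta'$.

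For (S1), draw a pool of $2N$ independent rows and retain each with probability $1/2$. With probability at least $1/(2N+1)$, exactly $N$ are retained. Conditionally on this event, they are $N$ independent rows. Being competitive depends only on the retained rows, so the same bound holds with an extra factor $2N+1$. This also covers (S3), where the sample is i.i.d. from the uniform distribution on the table.

Choose
$$\delta'=\frac{\delta}{2(2N+1)\,b\,d\,|\mathcal V|\,|Q|^2\,2^b}.$$
Then $W=O(\ell^3\Lambda)$. With probability at least $1-\delta/2$, there are fewer than $W$ competitive intervals for every $v$, attribute and level.

*Step 2: all estimates are accurate.* In (S3), some multiplicity exceeds an integer $\mu$ with probability at most $N/\mu!$, and never if $\mu=N$. So some $\mu\le N$ with $\mu=O(\Lambda)$ is valid except with probability $\delta/4$.

Condition on the sample. Consider the row sets of Lemma 6.5 over all $v$, attributes, dyadic intervals and coordinates. There are $O(|\mathcal V|d2^b\ell)$ of them, and none depends on the partition. For a suitable $\lambda=O(\Lambda)$, (2) holds for all of them except with probability $\delta/4$. Then (1) holds for every dyadic interval.

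*Step 3: the best split point survives.* Assume the events of Steps 1 and 2. Suppose that the interval $I^*$ containing $t^*$ is a candidate at some level. By (1) and convexity, $U(I^*)\ge G^*$.

Let $I$ be ranked ahead of $I^*$. By (1), $U(I)=\Phi(y;T)$ for some $t\in I$ and some
$$y\in S(t)+2P_I\subseteq S(t)+\kappa E(A_I).$$
If $I$ lies to the left of $I^*$, then $t<t^*$ and $\Phi(y;T)\ge G^*$. If it lies to the right, the tie rule gives $\Phi(y;T)>G^*$. In both cases $y\notin C_t$, so $I$ is competitive.

Thus fewer than $W$ intervals outrank $I^*$, and $I^*$ is kept. By induction $t^*$ reaches the last step, where it is returned.

*Step 4: cost.* At most $2bW$ intervals are processed, in $b$ stages of $O(1)$ rounds each. Since $\alpha^{-2}=O(\Lambda)$, each interval costs $O(M\ell^6\Lambda^3)$ bits, including Exact Summation. The total is $O(M\ell^{10}\Lambda^4)$. $\square$

**Proof of Corollary 4.2.** Consider the sequential run, which does not depend on the partition. Fix one of its trees and condition on the random choices for all earlier trees. This fixes the statistic as a function of the row. The current sample and the partition keep their original joint law.

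Every node of the current tree restricts this statistic by at most $D$ threshold tests. These restrictions form a family of size at most $(2d2^b+1)^D$. Apply Theorem 4.1 to this family with error $\delta/\tau$, and take a union bound over the trees. On the resulting event, induction over trees and nodes shows that the two runs coincide. Leaf values are computed from the exact totals $T$. $\square$

### 6.4 Theorem 4.3 and its proof

Step 1 above does not involve the partition, and Step 3 uses it only through (1). So it suffices to replace Lemma 6.4. We use the random-offset summary familiar from quantile estimation [Agarwal et al. 2012].

Let $r=\max\{1,\lfloor\eta/\sqrt{M\lambda}\rfloor\}$. Each machine sorts its counted values and sends every $r$-th one, starting at an independent uniform offset in $\{1,\dots,r\}$. For each $t$, multiplying the number of its sent values at most $t$ by $r$ gives an unbiased estimate of its count. This estimate ranges over an interval of length $r$, and it is exact if $r=1$.

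By Hoeffding's inequality, the summed estimate is within $\eta$ for all $t$, except with probability $2^{b+1}e^{-2\lambda}$. The union bound of Step 2 therefore applies as before.

A set for digit $k$ in Lemma 6.5 has at most $\min\{4^k,N\}\le2^k\sqrt N$ rows, and $\eta_k\ge2^k/\Lambda^{O(1)}$. Its cost in words is
$$O\big(M+2^k\sqrt N\cdot\sqrt{M\lambda}/\eta_k\big)=\sqrt{MN}\,\Lambda^{O(1)}.$$
Algorithm 1 makes $\Lambda^{O(1)}$ such calls. $\square$

### 6.5 Theorem 4.4 and its proof

We use four known results.

- **(F1)** Deciding whether two subsets of $\{1,\dots,K\}$ intersect, with error $1/3$, takes $\Omega(K)$ bits. This holds even if they share at most one element [Razborov 1992].

- **(F2)** Let the machines have independent inputs, each with law $\mu_0$ or $\mu_1$. Let $\Pi_{\mathbf 0}$, $\Pi_{\mathbf 1}$ and $\Pi_{e_m}$ be the transcript laws when none, all, or only machine $m$ use $\mu_1$. Then the squared Hellinger distance satisfies $\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})=O\big(\sum_m\mathsf h^2(\Pi_{\mathbf 0},\Pi_{e_m})\big)$ [Jayram 2009; Braverman et al. 2016, Lemma 2].

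- **(F3)** Let a fair coin $\xi$ select one of two players' bits $a,a'$ to be uniform, the other being 0. If a private-coin protocol computes $a\wedge a'$ with error at most $0.09$ on every input, its transcript satisfies $I(a,a';\Pi\mid\xi)=\Omega(1)$ [Bar-Yossef et al. 2004].

- **(F4)** In a complete $K$-ary tree of depth $H$, let each internal node point to an independent uniform child. Two players own the pointers on alternate levels. For every $R$ there is an $H$ such that finding the leaf reached from the root, in $R$ rounds with probability $2/3$, takes $\Omega_R(K)$ bits. This is the round-elimination bound for tree pointer jumping; see Chakrabarti et al. [2016].

Let $(n,s)$ be the count and label sum at or to the left of a split point, and let $(n_0,s_0)$ be the totals. Put $\rho=n/n_0$. The variance gain equals $(s_0^2+\psi^2)/n_0$, where
$$\psi=\frac{s-\rho s_0}{\sqrt{\rho(1-\rho)}},\tag{4}$$
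and $\psi=0$ if a child is empty.

To *pad* a table means to fill it up to $N$ rows with label-0 rows. These are divided evenly between position 1 and the position just after the last one used. If at least half the rows are padding, every nontrivial split has $\rho\in[1/5,4/5]$. After subsampling, this remains true with probability $1-o(1)$. The denominator in (4) then varies by a factor of at most $5/4$.

**Proof of (a).** Take $N-1$ rows $(x,y)=(2,0)$ and one special row, either $(1,1)$ or $(3,1)$. If the special row and some other row are retained, the two tables have different best split points.

Fix the coins and the sampling and placement of the ordinary rows. Run a $B$-bit protocol with the special row absent. At most $B$ machines speak. If the special row is placed on any other machine, the transcript is unchanged.

So the error, averaged over the two tables, is at least $\frac14(1-B/M)(1-2^{1-N})$. This forces $B=\Omega(M)$. $\square$

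**Proof of (b).** Suppose that machine $m$ holds numbers $a_{mk}\in\{-1,0,1\}$ for $k\le K$. For each $k$, it creates $r$ rows $(2k,a_{mk})$ and $r$ rows $(2k+1,-a_{mk})$. We choose the parameters so that there are at most $N/2$ such rows, and we pad.

Put $\sigma_k=\sum_ma_{mk}$. The prefix label sum of the table is $r\sigma_k$ at position $2k$, and zero elsewhere. By Kolmogorov's maximal inequality, with probability at least $0.99$ all sampled prefix sums are within $5\sqrt N$ of half these values. The numerators in (4) are then within $10\sqrt N$ of half these values.

Suppose that some $k^*$ satisfies
$$|\sigma_{k^*}|\ge2|\sigma_k|\ \text{ for all }k\ne k^*,\qquad V:=r|\sigma_{k^*}|>120\sqrt N.\tag{5}$$
Then $V/2-10\sqrt N>\frac54(V/4+10\sqrt N)$. So $2k^*$ is the best split point with probability at least $0.99-o(1)$.

*Case $M<36\ln N$.* Use two machines, with $a_{mk}\in\{0,1\}$, $r=\lceil61\sqrt N\rceil$ and $K=\lfloor N/(8r)\rfloor$. A unique common element satisfies (5), and the returned index can be checked with two more bits. By (F1), the cost is $\Omega(\sqrt N)$, which suffices.

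*Case $36\ln N\le M\le N/\ln N$.* We embed the hide-and-seek problem of Shamir [2014]. Put
$$\gamma=6\sqrt{\frac{\ln N}M},\qquad r=\Big\lceil31\sqrt{\frac N{M\ln N}}\Big\rceil,\qquad K=\Big\lfloor\frac N{4Mr}\Big\rfloor=\Theta\Big(\sqrt{\frac{N\ln N}M}\Big).$$
Let the $a_{mk}$ be independent signs. They have mean $\gamma$ in one uniformly chosen column $k^*$, and mean 0 elsewhere. With probability $1-o(1)$, every $\sigma_k$ is within $2\sqrt{M\ln N}$ of its mean, and then (5) holds. Fixing all coins, including the sampling, gives a deterministic $B$-bit protocol that finds $k^*$ with probability at least $0.9$.

Let $\Pi_0$, $\Pi_k$ and $\Pi_{mk}$ be its transcript laws with no bias, with bias in column $k$, and with bias only in entry $(m,k)$. The total variation distances between $\Pi_0$ and the $\Pi_k$ sum to at least $0.9K-1$. Hence $\sum_k\mathsf h^2(\Pi_0,\Pi_k)=\Omega(K)$.

On the other hand, $d\Pi_{mk}/d\Pi_0=1+\gamma\,\mathbb E_0[a_{mk}\mid\Pi]$. Bounding $\mathsf h^2$ by $\chi^2$ and using Pinsker's inequality gives
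$$\mathsf h^2(\Pi_0,\Pi_{mk})\le\gamma^2\,\mathbb E_0\big(\mathbb E_0[a_{mk}\mid\Pi]\big)^2\le2\gamma^2I_0(a_{mk};\Pi).$$
The entries are independent, so these mutual informations sum to at most $B$. By (F2),
$$B=\Omega(K/\gamma^2)=\Omega\big(\sqrt{MN/\ln N}\big).$$

*Case $M>N/\ln N$.* Use only $\lfloor N/\ln N\rfloor$ machines. The previous case gives $\Omega(N/\ln N)$, which suffices because $M\le N$. $\square$

**Proof of (c).** We follow the approach of Chakrabarti et al. [2016] to random partitions. Let $K=\lfloor N/8\rfloor$ and $a,a'\in\{0,1\}^K$. Slot $k$ consists of the four rows
$$(2k+1-a_k,\,1),\qquad(2k+1-a_k',\,1),\qquad(2k+1,-1),\qquad(2k+1,-1).$$
Pad the table. Then $s_0=0$, and the prefix sum is $a_k+a_k'$ at position $2k$ and zero elsewhere. If exactly one slot has $a_k=a_k'=1$, it contains the best split point, because $2>5/4$.

Extend a $B$-bit protocol by announcing the two bits of the returned slot, and accept if both are 1. Group the machines into two players of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Call slot $k$ *separated* if its first row goes to the first player and its second row to the second. This has probability at least $2/9$.

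Draw the pairs $(a_k,a_k')$ independently as in (F3), with coins $\xi_k$. Let $\zeta$ consist of the partition and the public coins. By conditional independence of the pairs,
$$B+2\ge I(a,a';\Pi\mid\xi,\zeta)\ge\sum_kI(a_k,a_k';\Pi\mid\xi,\zeta).$$

Fix $k$. The players can compute the AND of two bits by placing them in slot $k$. One player draws and announces $\xi_{-k}$ and $\zeta$, conditioned on slot $k$ being separated. Every other uniform bit is drawn privately by the player who holds its row.

The error is at most $\frac1{50}\cdot\frac92=0.09$. The information in (F3) equals the $k$-th term above, conditioned on separation. So each term is $\Omega(1)$, and $B=\Omega(N)$. $\square$

**Proof of (d).** Take $H$ from (F4), and put
$$c=\frac1{H(2H+5)},\qquad K=\lfloor N^c\rfloor,\qquad f=\lceil2\log_2N\rceil,\qquad Z=3fK^H+1.$$
Then $Z^{2H+4}=o(N)$. Identify the leaves, in order, with the positions $2,\dots,K^H+1$. An internal node at depth $i$ contributes:

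- one *pointer row* with label $Z^{2(H-i)}$, at the first leaf of the child it points to;
- $f$ *fence rows* with label $-Z^{2(H-i)-1}$, at the first leaf of each of its children.

There are fewer than $Z$ such rows. Add $f$ rows with label $Z^{2H+2}$ at position 1, and pad. With probability $1-o(1)$, every group of $f$ rows keeps a member, and $\rho=1/2+o(1)$ at all nontrivial splits. Assume this from now on.

*The best split follows retained pointers.* Let $\nu$ be a node whose pointer row is retained. Let $t'$ be a leaf below the child it points to, and let $t$ be a leaf below another child of $\nu$. Only rows of $\nu$ and its descendants contribute to $s(t')-s(t)$.

If $t<t'$, the pointer row of $\nu$ lies in $(t,t']$ and outweighs all other contributions. If $t>t'$, then $(t',t]$ contains a retained fence row of $\nu$ but not its pointer row, and that fence row outweighs all deeper rows. In both cases $s(t')\ge s(t)+1$. When $\nu$ is the root, the first argument also applies to $t=1$.

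At all nontrivial splits, $s=(1+o(1))s_0>0$. In this range, (4) gives $\psi>0$, $\partial\psi/\partial s\ge2$ and $|\partial\psi/\partial\rho|=O(Z^{2H+3})$. Since $\rho$ varies by only $O(Z/N)$, its effect on $\psi$ is $o(1)$. So $t'$ has strictly larger gain than $t$.

Thus the best split point is a leaf whenever the root's pointer row is retained. Whenever it is a leaf, it follows every retained pointer of its ancestors.

*The reduction.* Given an instance of (F4), the players draw the sampling and the partition publicly. Call a node *faithful* if its pointer row is retained and is assigned to the player who owns that pointer. Replace the pointer of every other node by a public uniform value.

Each player can now build its part of the table. The resulting pointers are uniform and independent of the sampling and the partition, so the protocol errs with probability at most $\delta$.

Run $3\cdot4^H$ independent copies in parallel, and take $\delta=1/(30\cdot4^H)$. With probability at least $1-e^{-3}$, some copy makes the entire true path faithful. With probability at least $0.9-o(1)$, every copy is correct and satisfies the assumptions above.

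When both events occur, that copy returns the true leaf. Conversely, any returned leaf whose ancestors are all faithful is the true leaf, and both players can check this condition. They therefore solve (F4) in $R$ rounds with probability above $2/3$. Hence the protocol uses $\Omega(K)=\Omega(N^c)$ bits. $\square$
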